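# On the exact error of estimating densities in the extreme tail from many samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ independent samples of size $n$ from $N$ unknown and unrelated densities, and let $g$ be the average of the $N$ densities of the maximum of $m$ observations. No domain of attraction is assumed. We determine the minimax expected $L_1$ error for estimating $g$ when $g$ is close to a histogram on $L$ given bins, and $L$ and $N/L$ are large. Up to an arbitrarily small additive term, uniformly in $n$ and $m$, it equals

$$1+2\sum_{j=1}^{d}(-1)^j\cos^{2m}\frac{j\pi}{2d+2}.$$

The integer $d$ is explicit, and is asymptotic to $\sqrt{n\log(N/L)}$ when $\log(N/L)=o(n)$. If $n$ and $m$ are fixed and the densities are drawn from an arbitrary population, the same formula with $d=n$ is the best error that can be guaranteed as $N\to\infty$, with no condition on $g$. We also find the limiting minimax error in the supremum norm in the critical range of $m$.

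*MSC:* primary 62G07; secondary 62G32; 62C20; 41A50

*Keywords:* Density estimation; Maxima; Extrapolation; Total variation; Minimax risk; Lower bounds

## 1. Introduction and main result

The data consist of $N$ independent samples. The $i$-th one, $X_{i1},\dots,X_{in}$, is i.i.d. with an unknown density $f_i$ and distribution function $F_i$. One may think of $n$ years of observations at each of $N$ sites. The maximum of $m$ observations at a randomly chosen site has density and distribution function

$$g=\frac1N\sum_{i=1}^N mf_iF_i^{m-1},\qquad G=\frac1N\sum_{i=1}^N F_i^m .$$

For $m>n$, estimating $g$ means extrapolating beyond every one of the samples. The customary tools are a domain of attraction condition (see, e.g., Moriyama, 2026) and the assumption that the sites share one distribution up to scale (Hosking and Wallis, 1997). For a single sample some condition is unavoidable, as Beirlant and Devroye (1999) showed; see also Novak (2010).

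**Theorem 1.** *Let $N=1$ and $m=n$. For every sequence of estimates, some density $f_1$ makes the expected $L_1$ error at least $1/49$ for all $n$.*

This paper determines how much of that impossibility is removed by having many samples, when neither tool is available. The criteria are

$$\int|\hat g-g|\qquad\text{and}\qquad \sup_x|\hat G(x)-G(x)|.$$

An estimate $\hat g$ is any measurable real function of $x$ and the data. It need not be a density, so the trivial $L_1$ error is 1.

Earlier work concerns a single level $x$, where the data reduce to binomial counts. Extrapolation from counts goes back to Good and Toulmin (1956), and its logarithmic limits were found by Orlitsky et al. (2016) and Polyanskiy and Wu (2019). A quadratic barrier appears in the approximate inclusion–exclusion of Linial and Nisan (1990). Binomial mixtures are studied by Vinayak et al. (2019) and Singh and Singh (2026). The closest result, stated in our notation, is from the preprint arXiv:2612.08876 (2026).

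**Theorem 2.** *Let $p_1,\dots,p_N$ be i.i.d. with an unknown law on $[0,1]$, and observe a binomial $(n,p_i)$ variable for each $i$. If $N,m\to\infty$ and $m>n$, then $\mathbf E(1-p_1)^m$ has a uniformly consistent estimate if and only if $m=o(H)$, where $H=\min(n^2,n\log N)$.*

That preprint also bounds the risk above and below by exponentials in $H/m$, with unmatched constants in the exponents. A density involves all levels at once, and a sample carries more information than its counts at any one level. Nevertheless, the $L_1$ problem has a solution in closed form.

Put

$$\rho(d,m)=1+2\sum_{j=1}^{d}(-1)^j\cos^{2m}\frac{j\pi}{2d+2}.$$

Let $d(n,M)$ be the largest integer $d\in[0,n]$ such that

$$(1+d/n)^{n+d}(1-d/n)^{n-d}\le M .$$

For $M\ge4$, $d(n,M)^2$ is within constant factors of $n\min(n,\log M)$. We have $d(n,M)=n$ if $M\ge4^n$, and $d(n,M)\sim\sqrt{n\log M}$ if $M\to\infty$ and $\log M=o(n)$.

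By *bins* we mean disjoint bounded intervals of positive length. Given $L$ bins, $\bar g$ is the function equal to the average of $g$ on each bin, and to zero elsewhere.

**Main Theorem.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $L\ge C$ bins be given, let $N\ge CL$, let $n,m\ge1$ be arbitrary, and put $d=d(n,N/L)$.*

(i) *There is an estimate such that, for all densities $f_1,\dots,f_N$,*

$$\mathbf E\int|\hat g-g|\le\rho(d,m)+\int|g-\bar g|+\varepsilon .$$

(ii) *For every estimate there are infinitely differentiable densities $f_1,\dots,f_N$ such that $\int|g-\bar g|\le\varepsilon$ and*

$$\mathbf E\int|\hat g-g|\ge\rho(d,m)-\varepsilon .$$

The term $\int|g-\bar g|$ is the usual approximation error of a histogram. It says nothing about how the mass in one bin is related to the mass in another. The term $\rho(d,m)$ is the price of extrapolation. If $d\to\infty$ and $m/d^2\to\kappa$, it tends to

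$$\vartheta(\kappa)=1+2\sum_{j=1}^\infty(-1)^je^{-\pi^2\kappa j^2/4},\qquad \vartheta(0)=0,\quad\vartheta(\infty)=1 .$$

This is Kolmogorov's distribution function evaluated at $\pi\sqrt{\kappa/8}$. So when $n$, $L$ and $N/L$ tend to infinity, the price vanishes if and only if

$$m=o\big(n\min(n,\log(N/L))\big).$$

The estimate in (i) is a histogram of order statistics with signed weights. The constant $C$ comes from compactness and Ramsey's theorem and is not explicit, but (3) below is an explicit upper bound. The theorem concerns the average $g$; each individual site remains subject to Theorem 1.

For fixed $n$ and $m$, the bins can be dispensed with. A *population* is a jointly measurable family of densities $f(\cdot,z)$ together with a law for $z$.

**Second Theorem.** *Fix $n,m\ge1$. Let $f_1,f_2,\dots$ be drawn independently from an unknown population, and let $g_\infty=\mathbf E\{mf_1F_1^{m-1}\}$. Then*

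$$\min_{\{\hat g_N\}}\ \sup_{\text{populations}}\ \limsup_{N\to\infty}\ \mathbf E\int|\hat g_N-g_\infty|=\rho(n,m).$$

Thus, for this problem, $N$ samples of size $n$ on $L$ bins are worth as much as infinitely many samples of size $d(n,N/L)$.

For the supremum norm, define

$$\alpha(\kappa)=\inf_\varphi\ \sup_{x\in\mathbb R}\big|e^{-\kappa x^2/4}-\varphi(x)\big|,$$

where $\varphi$ ranges over the entire functions for which $\varphi(z)e^{-|\operatorname{Im}z|}$ is bounded.

**Third Theorem.** *Let $n,N\to\infty$ and $m/d(n,N)^2\to\kappa\in(0,\infty)$. Then*

$$\inf_{\hat G}\ \sup_{f_1,\dots,f_N}\mathbf E\sup_x|\hat G(x)-G(x)|\to\alpha(\kappa).$$

*The limit is the same if only $G(0)$ is to be estimated.*

Jacobi's theta identity gives $\vartheta(\kappa)\ge4e^{-1/\kappa}/\sqrt{\pi\kappa}$. Truncating the Fourier transform of the Gaussian gives $\alpha(\kappa)\le\sqrt{\kappa/\pi}\,e^{-1/\kappa}$. Hence $\alpha(\kappa)\le\kappa\vartheta(\kappa)/4$, and the lower bound in the Main Theorem cannot be obtained from the error at a single level.

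Our construction starts from the polarity bits of Beirlant and Devroye, which move mass between neighbouring intervals. Their bits are hidden because no observation falls near them. Ours act on many observations and must be hidden by cancellation. The cancellation comes from an identity of quantum control, the universality of Uhrig's (2007) decoupling sequence, proved by Yang and Liu (2008).

## 2. Proofs

Write $b_r(t)=\binom nr t^r(1-t)^{n-r}$. For $h\in\mathbb R^{n+1}$ put

$$P_h=\sum_{r=0}^n h_rb_r,\qquad \|h\|_*=\max_{0\le t\le1}\sum_{r=0}^n|h_r|b_r(t).$$

For a function, $\|\cdot\|$ is the supremum norm on $[0,1]$. For a signed measure $\mu$, $\|\mu\|$ is the total mass of $|\mu|$. Let

$$J(x)=\sup_{y\ge0}\,(xy-n\log\cosh y).$$

This function is convex and increasing on $[0,n]$, vanishes at 0, and is infinite for $x>n$. On $[0,n]$ we have $e^{2J(x)}=(1+x/n)^{n+x}(1-x/n)^{n-x}$. So for $d=d(n,M)$ and $0<\eta<1$,

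$$J((1-\eta)d)\le\frac{1-\eta}{2}\log M,\qquad J((1+\eta)(d+1))>\frac{1+\eta}2\log M. \tag{1}$$

The same $J$ governs the upper and the lower bounds because, for complex $\theta$,

$$|\sin^2(\theta/2)|+|\cos^2(\theta/2)|=\cosh(\operatorname{Im}\theta). \tag{2}$$

For $k\ge1$ let $v_j=\sin^2(j\pi/(2k+2))$, $0\le j\le k+1$, and let $\sigma_k(v)=(-1)^j$ on $[v_j,v_{j+1})$. The first lemma is the identity of Yang and Liu in probabilistic form. The proof is essentially theirs.

**Lemma 1.** *If $V_1<\dots<V_k$ are the order statistics of $k$ independent uniform $[0,1]$ variables, then $(\sigma_k(V_1),\dots,\sigma_k(V_k))$ has the same law as its negative.*

**Proof.** It suffices to show that $\mathbf E\prod_{i\in S}\sigma_k(V_i)=0$ when $|S|$ is odd. Substitute $v=\sin^2(\theta/2)$, which turns $\sigma_k$ into $s(\theta)=\operatorname{sgn}\sin((k+1)\theta)$. The expectation is a multiple of $H_k(\pi)$, where $H_0=1$ and

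$$H_i(\theta)=\int_0^\theta s_i(x)H_{i-1}(x)\sin x\,dx,\qquad\theta\in\mathbb R .$$

Here $s_i=s$ for $i\in S$, and $s_i=1$ otherwise. Let $e_i=|S\cap\{1,\dots,i\}|$. We claim that $H_i$ is $2\pi$-periodic, and that:

- if $e_i$ is even, $H_i$ is even and its Fourier frequencies lie within $i$ of even multiples of $k+1$;
- if $e_i$ is odd, $H_i$ is odd and its frequencies lie within $i$ of odd multiples of $k+1$.

The function $s$ is odd, and its frequencies are odd multiples of $k+1$. By induction, the integrand therefore has frequencies of the stated kind.

If $e_i$ is even, the integrand is odd. Its primitive is periodic and even, and gains at most the frequency 0. If $e_i$ is odd, the integrand is even, and it has mean zero because $i\le k$. Its primitive is then periodic and odd, with the same frequencies. This proves the claim.

A continuous odd $2\pi$-periodic function vanishes at $\pi$, so $H_k(\pi)=0$. □

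The next lemma is an instance of Markov's theorem on $L_1$ approximation (see Achieser, 1956). For the analogous problem for the Gaussian, see Carneiro et al. (2013).

**Lemma 2.** *For $d\ge1$, $\rho(d,m)$ is the minimum of $\int_0^1|mu^{m-1}-Q(u)|\,du$ over polynomials $Q$ of degree less than $d$. If $d\to\infty$ and $m/d^2\to\kappa\in[0,\infty]$, then $\rho(d,m)\to\vartheta(\kappa)$.*

**Proof.** The densities of $d$ uniform order statistics span the polynomials of degree less than $d$. By Lemma 1, $\sigma_d$ is orthogonal to them. So for each such $Q$,

$$\int_0^1\sigma_d(1-u)\big(mu^{m-1}-Q(u)\big)\,du=\int_0^1\sigma_d(1-u)\,mu^{m-1}du=\rho(d,m).$$

This gives the lower bound. If $m\le d$, it is attained by $Q=mu^{m-1}$. If $m>d$, let $Q$ interpolate $mu^{m-1}$ at the $d$ sign changes of $\sigma_d(1-u)$. The $d$-th derivative of $mu^{m-1}$ is positive on $(0,1)$, so the interpolation error has the sign of $\sigma_d(1-u)$, and the bound is again attained. In particular, $0\le\rho\le1$ and $\rho$ is nonincreasing in $d$.

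For $\kappa>0$ the limit follows by dominated convergence, since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. For $\kappa=0$ we may assume $m>d$. Replacing $d$ by $\lfloor\sqrt{m/\kappa'}\rfloor$ shows that $\limsup\rho(d,m)\le\vartheta(\kappa')$ for every $\kappa'>0$. □

**Lemma 3.** *If $P_h$ has degree at most $d\le n$, then $|h_r|\le(n+1)e^{J(d)}\|P_h\|$ for all $r$.*

For $d=o(n)$, the exponent is about half of that in Lemma 4.4 of Vinayak et al. (2019).

**Proof.** Assume $\|P_h\|=1$. The trigonometric polynomial $P_h(\sin^2(\theta/2))$ is bounded by $e^{d|\operatorname{Im}\theta|}$. By (2), $|P_h(z)|\le e^{dy}$ whenever $|z|+|1-z|=\cosh y$, $y\ge0$. For complex $a,b$ with $|a|+|b|=1$, define $y$ by $\cosh y=1/|a+b|$. Then

$$\Big|\sum_rh_r\binom nra^rb^{n-r}\Big|=|a+b|^n\Big|P_h\Big(\frac a{a+b}\Big)\Big|\le\frac{e^{dy}}{\cosh^ny}\le e^{J(d)}.$$

The case $a+b=0$ follows by continuity. Take $a=te^{ix}$ and $b=1-t$, and extract the $r$-th Fourier coefficient in $x$. This gives $|h_r|b_r(t)\le e^{J(d)}$. Finally, $b_r(r/n)\ge1/(n+1)$. □

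**Proof of the Main Theorem, part (i).** Put $M=N/L$ and let $1\le d'\le n$. Let $Q$ be the minimizer in Lemma 2 for $(d',m)$, and write $\int_0^uQ=P_h(u)$. Then $h_0=0$ and $\|P_h\|\le2$. By Lemma 3, the weights $w_j=h_j-h_{j-1}$ satisfy

$$\sum_{j=1}^n|w_j|\le4n(n+1)e^{J(d')}.$$

Let $X_{i(1)}\le\dots\le X_{i(n)}$ be the ordered $i$-th sample. Since $\mathbf P\{X_{i(j)}\le x\}=\sum_{r\ge j}b_r(F_i(x))$,

$$\sum_jw_j\mathbf P\{X_{i(j)}\le x\}=P_h(F_i(x)).$$

Thus the mean of the signed measure that puts mass $w_j$ at each $X_{i(j)}$ has density $Q(F_i)f_i$. Substituting $u=F_i(x)$ shows that its $L_1$ distance from $mF_i^{m-1}f_i$ is exactly $\rho(d',m)$, whatever $f_i$ is.

On each bin $A$ define

$$\hat g=\frac1{N|A|}\sum_{i,j}w_jI_{\{X_{i(j)}\in A\}},$$

and put $\hat g=0$ elsewhere. Averaging over bins contracts the $L_1$ norm, so $\int|\mathbf E\hat g-\bar g|\le\rho(d',m)$. The vector of bin masses contributed by one sample has Euclidean norm at most $\sum|w_j|$. Independence and the Cauchy–Schwarz inequality now give

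$$\mathbf E\int|\hat g-g|\le\rho(d',m)+\int|g-\bar g|+\frac{4n(n+1)e^{J(d')}}{\sqrt M}. \tag{3}$$

If either part of the theorem were false, it would fail for a fixed $\varepsilon$ along a sequence with $L,M\to\infty$. Passing to a subsequence, we may assume that each of $n$ and $m$ is constant or tends to infinity, and that $m/d^2\to\kappa\in[0,\infty]$. For part (i) we may further assume that one of the following cases holds throughout.

*Case 1: $n$ is constant.* Eventually $d=n$, and (3) with $d'=n$ suffices.

*Case 2: $n\to\infty$ and $n\le2\log^2M$.* Take $d'=\lfloor(1-\eta)d\rfloor$. By (1), the last term of (3) tends to zero. By Lemma 2, $\rho(d',m)-\rho(d,m)$ tends to $\vartheta(\kappa/(1-\eta)^2)-\vartheta(\kappa)$, which is less than $\varepsilon$ for small $\eta$.

*Case 3: $m\le n$.* The ordinary histogram of the variables $\max_{j\le m}X_{ij}$ has expected error at most $\int|g-\bar g|+M^{-1/2}$.

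*Case 4: $m>n>2\log^2M$.* Let $b=\lfloor n/\log^2M\rfloor$. Replace each sample by the maxima of $n'=\lfloor n/b\rfloor$ disjoint blocks of length $b$, and replace $m$ by $m'=\lfloor m/b\rfloor$. The maxima of the first $bm'$ and the first $m$ observations differ with probability at most $b/m$, so $g$ changes by $o(1)$ in $L_1$. Moreover, $\log^2M-1\le n'\le2\log^2M$, and

$$\frac{m'}{d(n',M)^2}\sim\frac{m}{n\log M}\sim\frac m{d^2}.$$

Case 2 applies to the new data. □

For the lower bound we first turn Lemma 1 into two populations with identical samples. Call a probability vector $q$ on $\{1,\dots,\ell\}$ *of type $\pm$* if it is the image of the uniform law under a nonincreasing map $a:[0,1)\to\{1,\dots,\ell\}$ with $(-1)^{a(v)}=\pm\sigma_k(v)$.

**Lemma 4.** *Given $k\ge1$ and $\eta,\zeta>0$, there are an integer $\ell$ and finitely supported laws $\pi^+,\pi^-$ for a probability vector $q$ on $\{1,\dots,\ell\}$ such that:*

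(a) $\int q^{\otimes r}d\pi^+=\int q^{\otimes r}d\pi^-$ *for all $r\le k$;*

(b) *with $\pi^\pm$-probability at least $1-\eta$, $q$ is of type $\pm$ and all its entries are at most $\zeta$.*

The first step of the proof uses Ramsey's theorem in the manner of Moran et al. (1985); see Gravin et al. (2023) for explicit random sets of this kind. The last step is the signed form of de Finetti's theorem (see Janson et al., 2016).

**Proof.** Let $s\ge1/\zeta$ be an integer and let $\tau>0$. Cut each $[v_j,v_{j+1})$ into $s$ equal parts. This gives intervals $I_1<\dots<I_H$, where $H=s(k+1)$.

Let $\ell$ be even. For a subset $K=\{c_1>\dots>c_H\}$ of $\{1,\dots,\ell/2\}$ and a $k$-subset $T$ of $\{1,\dots,H\}$, put $K_T=\{c_j:j\in T\}$. Fix one such set $T_0$. By the minimax theorem,

$$\min_{\text{laws of }K}\sum_T\|\mathrm{law}(K_T)-\mathrm{law}(K_{T_0})\|=\max_{(\phi_T)}\min_K\sum_T\big(\phi_T(K_T)-\phi_T(K_{T_0})\big),$$

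where the $\phi_T$ are functions on $k$-sets with values in $[-1,1]$.

Colour each $k$-set by the values of all the $\phi_T$, rounded down to multiples of $\tau2^{-H}$. The number of colours is bounded independently of $\ell$. For large $\ell$, Ramsey's theorem provides a set $K$ all of whose $k$-subsets have one colour. So the right side is at most $\tau$. Fix such an $\ell$, and let $K$ have a minimizing law.

Define $a^\pm$ on $I_j$ to be $2c_j$ if $\pm\sigma_k=1$ there, and $2c_j-1$ otherwise. The image of the uniform law under $a^\pm$ is of type $\pm$ and has entries at most $1/s$. Let $\pi_0^\pm$ be its law.

Apply $a^\pm$ to $k$ independent uniform variables, with order statistics $V_1<\dots<V_k$. Except with probability at most $k^2/(2s)$, they fall in distinct intervals, whose indices form a set $T$. The ordered sample is then a fixed function of $K_T$ and of the word $\pm(\sigma_k(V_1),\dots,\sigma_k(V_k))$.

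Conditionally on the $V_i$, replacing $K_T$ by $K_{T_0}$ changes the law by at most $\tau$ in norm. The set $K_{T_0}$ is independent of the word, so by Lemma 1 the resulting law is the same for both signs. Hence

$$\Delta=\int q^{\otimes k}d(\pi_0^+-\pi_0^-)\quad\text{satisfies}\quad\|\Delta\|\le2(\tau+k^2/s).$$

It remains to remove $\Delta$. It is a symmetric tensor, and so a combination of symmetrized products of coordinate vectors $x_1,\dots,x_k$, with total absolute weight $\|\Delta\|$. By inclusion–exclusion, each such product equals

$$\frac1{k!}\sum_{\emptyset\ne S\subset\{1,\dots,k\}}(-1)^{k-|S|}|S|^k\Big(\frac1{|S|}\sum_{i\in S}x_i\Big)^{\otimes k}.$$

Thus $\Delta=\int q^{\otimes k}d(\nu^--\nu^+)$ for finitely supported positive measures $\nu^\pm$ of mass at most $(2k)^k\|\Delta\|$. Their masses are equal, because the entries of $\Delta$ sum to zero.

Choose $s$ large and $\tau$ small enough that this mass is at most $\eta$. Let $\pi^\pm$ be $\pi_0^\pm+\nu^\pm$, normalized. Then (b) holds, and (a) holds for $r=k$. Smaller $r$ follow by taking marginals. □

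Lemma 4 hides the sign from $k$ observations. The next two lemmas allow us to keep $k$ fixed while $n$ grows. In both, $(n,D,\delta)$ runs through a sequence with

$$\delta\to0,\qquad J(D)>\log(1/\delta). \tag{4}$$

**Lemma 5.** *Assume (4). Suppose that $\|h\|_*\le1/\delta$ and $\|P_h\|\le B$ along the sequence, where $B\ge1$ is constant. Then a subsequence of the functions $P_h(\sin^2(z/(2D)))$ converges locally uniformly to an entire function $\varphi$ with $|\varphi(z)|\le Be^{|\operatorname{Im}z|}$.*

**Proof.** By (4) there is $y>0$ with $\delta^{-1}\cosh^ny\le e^{Dy}$. In particular, $Dy\to\infty$. If $|\operatorname{Im}\theta|=y$, then (2) shows that, for some $t\in[0,1]$,

$$|b_r(\sin^2(\theta/2))|=b_r(t)\cosh^ny\quad\text{for all }r.$$

So $|P_h(\sin^2(\theta/2))|\le e^{Dy}$ on these two lines, while the bound $B$ holds on the real line. The three lines theorem gives the bound $Be^{D|\operatorname{Im}\theta|}$ for $|\operatorname{Im}\theta|\le y$. Put $\theta=z/D$ and apply Montel's theorem. □

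The following is related to the theorem of Lorentz (1977) on incomplete polynomials.

**Lemma 6.** *Assume (4). Fix $0<\eta<1$ and an integer $k$ that is large enough in terms of $\eta$. Put $t_0=\sin^2((1-\eta)(k+1)/D)$. Then, eventually, there are a signed measure $\mu$ and a probability measure $\beta$ on $[0,1]$ such that*

$$\|\mu\|\le\eta,\qquad\Big|b_r(t_0)-\int b_r\,d\mu\Big|\le\delta\int b_r\,d\beta\quad(k<r\le n). \tag{5}$$

**Proof.** There is nothing to prove if $n\le k$. Consider the vectors $(\int b_r\,d\mu+e_r)_{k<r\le n}$, where $\|\mu\|\le\eta$ and $|e_r|\le\delta\int b_r\,d\beta$ for some probability measure $\beta$. They form a compact convex set. Its support function is $\eta\|P_h\|+\delta\|h\|_*$, where $h_r=0$ for $r\le k$.

If $(b_r(t_0))_{k<r\le n}$ is outside this set, separation gives such an $h$ with

$$1=P_h(t_0)>\eta\|P_h\|+\delta\|h\|_* .$$

Suppose that this happens infinitely often, and put $R=2k+2$. Lemma 5 yields an entire function $\varphi$ with $\eta|\varphi(z)|\le e^{|\operatorname{Im}z|}$. It has a zero of order at least $R$ at the origin, and $\varphi((1-\eta)R)=1$.

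For $|\omega|<1$ let

$$z=\frac{2R\omega}{1+\omega^2},\qquad z'=R\,\frac{1-\omega^2}{1+\omega^2}.$$

The numbers $z'\pm iz=R(1\pm i\omega)/(1\mp i\omega)$ have positive real part, so $\operatorname{Re}z'>|\operatorname{Im}z|$. Therefore $\eta\varphi(z)e^{-z'}$ is bounded by 1 in the unit disc. By the Schwarz lemma it is bounded by $|\omega|^R$.

Take $\omega=e^{-\operatorname{artanh}c}$ with $c=\sqrt{1-(1-\eta)^2}$. Then $z=(1-\eta)R$ and $z'=cR$, and we obtain

$$\eta\le e^{-R(\operatorname{artanh}c-c)}.$$

Since $\operatorname{artanh}c>c$, this is false for large $k$. □

**Proof of the Main Theorem, part (ii).** We work along a sequence as described after (3).

If $\kappa=0$, then $\rho(d,m)\to0$, and we only need smooth densities with $\int|g-\bar g|\le\varepsilon$. Choose $F$ so that $F^m$ is uniform on one bin, and let every $f_i$ be a close smooth $L_1$ approximation of its density. From now on $\kappa>0$.

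*Choice of parameters.* Let $\eta>0$ be small, and put $\delta=M^{-(1+\eta)/2}$. We find a fixed $k$, and $t_0,\mu,\beta$ satisfying (5), such that eventually

$$mt_0=O(1),\qquad(1-t_0)^m\le\eta,\qquad\Lambda\ge\rho(d,m)-\varepsilon/2, \tag{6}$$

where

$$\Lambda=\sum_{j=0}^k(-1)^j\big((1-t_0v_j)^m-(1-t_0v_{j+1})^m\big).$$

If $n$ and $m$ are constant, take $k=n$, $t_0=1$, $\mu=0$ and any $\beta$. Then (5) is trivial, $\Lambda=\rho(n,m)$, and eventually $d=n$.

Otherwise $m\to\infty$. We have $\limsup\rho(d,m)\le\vartheta(\kappa)$, by Lemma 2 if $n\to\infty$, and because $\kappa=\infty$ if $n$ is constant. Choose $\kappa'\in(0,\kappa)$ with $\vartheta(\kappa')>\vartheta(\kappa)-\varepsilon/4$. For small $\eta$ this inequality also holds for $\kappa''=(1-\eta)^2\kappa'$, and

$$D=\sqrt{m/\kappa'}\ge(1+\eta)(d+1)$$

eventually. By (1), condition (4) holds. Take $t_0,\mu,\beta$ from Lemma 6. Then $mt_0\to\kappa''(k+1)^2$, and

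$$\Lambda\to1+2\sum_{j=1}^k(-1)^je^{-\kappa''(k+1)^2v_j}+(-1)^{k+1}e^{-\kappa''(k+1)^2}.$$

We have $(k+1)^2v_j\ge j^2$, and $(k+1)^2v_j\to\pi^2j^2/4$ as $k\to\infty$. So the right side tends to $\vartheta(\kappa'')$, and a large fixed $k$ gives (6).

Finally, fix $\zeta$ with $mt_0\zeta\le\eta$ along the sequence, and take $\ell,\pi^+,\pi^-$ from Lemma 4.

*Two populations.* Consider a block of $\ell+1$ consecutive bins, numbered $0,\dots,\ell$ from the left. On each bin fix an infinitely differentiable density, supported in that bin and within $\eta/(2m)$ of the uniform density in $L_1$. A pair $(t,q)$ determines the mixture of these densities with weight $1-t$ on bin 0 and weight $tq_a$ on bin $a\ge1$.

Let $\mu=\mu_1-\mu_2$ be the Jordan decomposition, let $u_0$ be the unit mass at $t_0$, and put $\bar\pi=(\pi^++\pi^-)/2$. Define laws for $(t,q)$ by

$$\Pi^\pm=\frac1Z\Big((u_0+\mu_2)\otimes\pi^\pm+\mu_1\otimes\pi^\mp+\eta\,\beta\otimes\bar\pi\Big).$$

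The normalizing constant $Z\in[1,1+2\eta]$ is the same for both signs, and

$$\Pi^+-\Pi^-=Z^{-1}(u_0-\mu)\otimes(\pi^+-\pi^-).$$

The bin numbers of a sample form a sufficient statistic. Let $p^+$, $p^-$ and $p^0$ be their probability mass functions under $\Pi^+$, $\Pi^-$ and $\beta\otimes\bar\pi$.

Consider a sequence of $n$ bin numbers whose nonzero terms are $a_1,\dots,a_r$. Given $(t,q)$, its probability is $t^r(1-t)^{n-r}q_{a_1}\cdots q_{a_r}$. If $r\le k$, then $p^+=p^-$ at this sequence, by Lemma 4(a). If $r>k$, then (5) gives $|p^+-p^-|\le2\delta p^0/Z$. Also $p^-\ge\eta p^0/Z$ everywhere. Hence

$$\chi^2(p^+,p^-)=\sum\frac{(p^+-p^-)^2}{p^-}\le\frac{4\delta^2}\eta=o(1/M). \tag{7}$$

Let $\Psi(t,q)$ be the sum over $1\le a\le\ell$ of $(-1)^a$ times the probability that the maximum of $m$ observations lies in bin $a$. Under $\Pi^\pm$, call $(t,q)$ *regular* if $t=t_0$ and $q$ is as in Lemma 4(b). This has probability at least $1-3\eta$.

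For a regular pair, the bin of an observation can be generated from a uniform variable $V$: it is $a(V/t_0)$ if $V<t_0$, and 0 otherwise. The largest bin corresponds to the smallest $V$, so $\Psi=\pm\Lambda$. Since $|\Psi|\le1$, the means $\psi^\pm=\int\Psi\,d\Pi^\pm$ satisfy

$$\tfrac12(\psi^+-\psi^-)\ge\Lambda-6\eta. \tag{8}$$

*The polarity bits.* Form $\lfloor L/(\ell+1)\rfloor$ disjoint blocks of bins, and distribute the $N$ sites among them as evenly as possible. Block $\gamma$ receives $N_\gamma$ sites, where $M\le N_\gamma\le3(\ell+1)M$. Give the blocks independent fair signs $\xi_\gamma$. Draw the densities of the sites of block $\gamma$ independently from $\Pi^{\xi_\gamma}$.

Let $\phi_\gamma$ equal $(-1)^a$ on bin $a\ge1$ of block $\gamma$, and zero elsewhere. The average of $\Psi$ over the sites of that block is

$$\Theta_\gamma=\frac N{N_\gamma}\int\phi_\gamma g .$$

Define $\hat\Theta_\gamma$ in the same way from $\hat g$, and truncate it to $[-1,1]$. (We may assume that $\hat g$ is integrable.) Then

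$$\int|\hat g-g|\ge W\stackrel{\rm def}=\sum_\gamma\frac{N_\gamma}N|\hat\Theta_\gamma-\Theta_\gamma|,\qquad W\le2 .$$

By (7), the total variation distance between the two laws of the data of a block tends to zero, uniformly over the blocks. The other blocks are independent of these data and of $\xi_\gamma$. The two-point bound gives

$$\mathbf E|\hat\Theta_\gamma-\psi^{\xi_\gamma}|\ge\tfrac12(\psi^+-\psi^-)-o(1).$$

Also $\mathbf E|\Theta_\gamma-\psi^{\xi_\gamma}|\le M^{-1/2}$. With (6) and (8),

$$\mathbf EW\ge\rho(d,m)-\varepsilon/2-6\eta-o(1). \tag{9}$$

*The histogram condition.* The quantity $\int|g-\bar g|$ is at most the average of the corresponding quantities for the individual sites, and each of these is at most 2.

Take a regular site, and first suppose that it is uniform within bins. A bin over which $F$ rises from $u$ to $u+p$ contributes at most $mp\big((u+p)^{m-1}-u^{m-1}\big)$. So bins $1,\dots,\ell$ together contribute at most $mt_0\zeta\le\eta$. Bin 0 contributes at most $2(1-t_0)^m\le2\eta$. Passing to the smooth densities changes the density of the maximum by at most $\eta/2$ in $L_1$, which adds at most $\eta$.

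Including the irregular sites, we get $\mathbf E\int|g-\bar g|\le10\eta$. Thus $\int|g-\bar g|>\varepsilon$ with probability at most $10\eta/\varepsilon$. By (9) and $W\le2$, some realization of the densities has $\int|g-\bar g|\le\varepsilon$ and expected error at least

$$\rho(d,m)-\varepsilon/2-6\eta-20\eta/\varepsilon-o(1).$$

For small $\eta$ this eventually exceeds $\rho(d,m)-\varepsilon$. □

**Proof of the Second Theorem.** For each $j$, the variables $X_{1(j)},X_{2(j)},\dots$ are i.i.d. and have a density. A kernel estimate with bandwidth $N^{-1/2}$ has expected $L_1$ error tending to zero for every density (Devroye and Györfi, 1985, Chapter 3).

Combine these $n$ estimates with the weights $w_j$ of part (i), taken with $d'=n$. The result converges in expected $L_1$ distance to $\mathbf E\{Q(F_1)f_1\}$, which is within $\rho(n,m)$ of $g_\infty$.

Conversely, apply Lemma 4 with $k=n$, and replace each point $a$ by the uniform density on $(a,a+1)$. The two resulting populations give the data the same law for every $N$. The computation leading to (8), with $t_0=1$, shows that their densities $g_\infty$ are at $L_1$ distance at least $2\rho(n,m)-4\eta$.

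For any estimate, the two expected errors therefore sum to at least this amount for every $N$. One of them has limit superior at least $\rho(n,m)-2\eta$, and $\eta$ is arbitrary. □

**Proof of the Third Theorem.** Write $d=d(n,N)$, and let $\eta>0$ be small. The function $\alpha$ is continuous on $(0,\infty)$, since $e^{-\kappa x^2/4}$ depends continuously on $\kappa$ in the supremum norm.

*Upper bound.* By the blocking argument of Case 4, with $M=N$, we may assume $n\le2\log^2N$. Put $d'=\lfloor(1-\eta)d\rfloor$ and $\kappa'=\kappa/(1-\eta)^2$. Choose $\varphi$ within $\eta$ of the infimum that defines $\alpha(\kappa')$. We may take it even and real on the real line.

The $2\pi$-translates of $\chi(\theta)=(2\sin(\theta/2)/\theta)^2$ sum to one. Form the Levitan polynomial

$$T(\theta)=\sum_{j\in\mathbb Z}\chi(\theta+2\pi j)\,\varphi\big((d'-1)(\theta+2\pi j)\big).$$

It periodizes an integrable function of exponential type at most $d'$. By the Paley–Wiener theorem it is an even trigonometric polynomial of degree at most $d'$. So $T(\theta)=P_h(\cos^2(\theta/2))$ for some $P_h$ of degree at most $d'$.

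Replacing $\varphi$ by $e^{-\kappa'x^2/4}$ changes $T$ by at most $\alpha(\kappa')+\eta$. On $[-\pi,\pi]$, the resulting function and $\cos^{2m}(\theta/2)$ both equal $e^{-m\theta^2/4}+o(1)$ uniformly. Hence

$$\|P_h(u)-u^m\|\le\alpha(\kappa')+\eta+o(1).$$

Let $\hat H_j$ be the empirical distribution function of $X_{1(j)},\dots,X_{N(j)}$, and put

$$\hat G=h_0+\sum_{j=1}^n(h_j-h_{j-1})\hat H_j .$$

Then $\mathbf E\hat G=N^{-1}\sum_iP_h(F_i)$. Symmetrization and Doob's inequality give $\mathbf E\sup_x|\hat H_j-\mathbf E\hat H_j|\le4/\sqrt N$. By Lemma 3 and (1), $\mathbf E\sup_x|\hat G-\mathbf E\hat G|\to0$. Letting $\eta\to0$ gives the upper bound.

*Lower bound.* We use duality, in the spirit of Polyanskiy and Wu (2019). Put $\psi(t)=(1-t)^m$, $\delta=N^{-(1+\eta)/2}$ and $D=(1+\eta)(d+1)$, so that (4) holds. The function

$$\int(\psi-P_h)\,d\mu+\delta\sum_r|h_r|\int b_r\,d\beta$$

is convex and continuous in $h$. It is affine and continuous on the weakly compact convex set of pairs $(\mu,\beta)$ with $\|\mu\|\le1$ and $\beta$ a probability measure. By the minimax theorem, some such pair satisfies $|\int b_r\,d\mu|\le\delta\int b_r\,d\beta$ for all $r$, and

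$$\int\psi\,d\mu=\inf_h\big(\|\psi-P_h\|+\delta\|h\|_*\big).$$

Comparison with $h=0$ allows us to restrict the infimum to $\|P_h\|\le2$ and $\|h\|_*\le1/\delta$. For real $x$, $\psi(\sin^2(x/(2D)))$ tends to $\exp(-\kappa x^2/(4(1+\eta)^2))$. Lemma 5 therefore yields

$$\liminf\int\psi\,d\mu\ge\alpha\big(\kappa/(1+\eta)^2\big).$$

Summing the constraints over $r$ gives $|\mu([0,1])|\le\delta$. The measure $\mu-\mu([0,1])\beta$ has total mass zero and norm at most $1+\delta$, and it satisfies the constraints with $2\delta$ in place of $\delta$. Multiply its positive and negative parts by $2(1-\eta)/(1+\delta)$. Complete them to probability measures $\Pi^+$ and $\Pi^-$ by adding the same multiple of $\beta$; this multiple is at least $\eta$.

The two binomial mixtures have chi-square divergence at most $16\delta^2/\eta=o(1/N)$, while

$$\tfrac12\int\psi\,d(\Pi^+-\Pi^-)=(1-\eta)\int\psi\,d\mu+o(1).$$

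Let $f_i$ equal $1-t_i$ on $(-1,0)$ and $t_i$ on $(0,1)$, where the $t_i$ are i.i.d. from $\Pi^+$ or from $\Pi^-$. The numbers of positive observations are sufficient, and $G(0)=N^{-1}\sum_i\psi(t_i)$ has variance at most $1/N$ under either law. By the two-point bound, the minimax error for $G(0)$ is at least

$$(1-\eta)\,\alpha\big(\kappa/(1+\eta)^2\big)-o(1).$$

Letting $\eta\to0$ completes the proof. □
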